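\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{On the Limits of the Separating Hill Estimator under an Estimated Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The separating Hill estimator recovers the extreme value index of a heavy tailed elliptical distribution from the $k$ largest Mahalanobis distances. Its limit law is known to survive relative errors of order $o(k^{-1/2})$ in the distances, by an argument that applies to every estimated norm, ellipsoidal or not. We determine how far this can be improved over the class of all norms, in fixed dimension $d\geq2$ and under a von Mises condition with the usual restriction on $k$. In the plane, consistency of the norm is enough. For $d\geq3$ the rate $o(k^{-1/2})$ cannot be weakened, and a consistent convex hull contour causes a bias asymptotic to an explicit multiple of $k^{-2/(d+1)}$. An averaged Hill estimator needs no rate for $d\leq4$. For $d\geq5$, no function of the distances keeps a locally uniform limit law under any weaker rate. For $d\geq6$ and slowly converging norms we find the minimax rate, which is polynomially slower than under a known norm.
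\end{abstract}

\section{Introduction}

Most methods for extrapolating beyond the range of a sample start from an estimate of the extreme value index. For multivariate data one must first decide which observations are extreme. Under ellipticity, \citet{DIV} rank the observations by Mahalanobis distance and apply the estimator of \citet{Hill} to the $k$ largest distances. The result is the separating Hill estimator.

\citet{HDI} proved that $\sqrt n$-consistent estimates of location and scatter leave its limit law unchanged. Their proof bounds the change in the estimator by the relative error of the distances, which is harmless when it is $o(k^{-1/2})$. Later work carries this argument to latent variable models \citep{Virta}, approximated norms of functional data \citep{Pere23} and extreme quantile regions \citep{Pere24,Pere25}. The conditions in these papers are sufficient ones.

The argument never uses that the contour separating the extremes from the other observations is an ellipsoid. It covers any estimated norm, for instance one whose unit ball is fitted nonparametrically by a statistician who does not wish to rely on ellipticity. We find out exactly when it can be improved in this generality. The data are elliptical, their dimension $d$ is fixed, and the generating variate satisfies the von Mises conditions of Section \ref{sec:exact}. There turn out to be two critical dimensions.

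The first is three. The Hill estimator keeps its limit law for all estimated norms with error at most $\eps_n\to0$ if and only if $d=2$ or $\sqrt k\,\eps_n\to0$. For $d\neq3$ we find the exact order of the largest possible change (Theorem \ref{thm:hill}). The failure occurs for a simple statistic. Suppose that the separating ellipsoid is replaced by the symmetrized convex hull of the observations inside it. The contour is still consistent, but for $d=3$ the limit law is shifted by $\frac{35}{48}\sqrt{2\pi\gamma}$, where $\gamma$ is the extreme value index, and for $d\geq4$ the shift is infinite (Theorem \ref{thm:hull}).

The second is five. There is a function of the distances that keeps its limit law, locally uniformly over Pareto tails, if and only if $d\leq4$ or $\sqrt k\,\eps_n\to0$ (Theorem \ref{thm:all}). For $d\geq6$, and $\eps_n$ not too small, the minimax rate under a second order parameter $\rho<0$ deteriorates from the rate $n^{-|\rho|/(1+2|\rho|)}$ of \citet{HW} to $n^{-2|\rho|/(2+(d-1)|\rho|)}$ (Theorem \ref{thm:minimax}). Both lower bounds come from our main construction. It is a nearly exact norm under which all $n$ distances are jointly distributed almost as if the extreme value index were different.

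The exponents have relatives in empirical process theory. Convex sets obey a uniform central limit theorem in the plane \citep{Bolthausen} but not in dimension three \citep{Dudley}, and for $d\geq3$ their discrepancy is $n^{-2/(d+1)}$ up to logarithms \citep{Stute}. The exponent $2/(d-1)$ occurs in least squares estimation of support functions \citep{KRG}. Our upper bounds use the standard chaining method of this literature, and bumps with data dependent signs are its standard device for bounding a supremum from below. The new step is to control the joint law of the distances, which gives lower bounds for every estimator. We stress that the norms in our lower bounds are not ellipsoidal. For that smaller class we claim only the upper bounds.

Section \ref{sec:exact} recalls the facts needed about exact distances, and Section \ref{sec:norm} defines the estimators under a general norm. Section \ref{sec:est} proves three lemmas and then the four theorems.

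\section{Estimation from exact distances}\label{sec:exact}

Let $X_1,\dots,X_n$ be independent copies of
\[
X=\mu+\mathcal R\Lambda U\in\mathbb R^d,\qquad d\geq2,
\]
where $\Sigma=\Lambda\Lambda^T$ is positive definite, $U$ is uniform on the unit sphere, and $\mathcal R>0$ is independent of $U$ and has a density. Let $\gamma>0$ be the extreme value index of $\mathcal R$ and put $\alpha=1/\gamma$. Throughout, $k=k_n\to\infty$ and $k/n\to0$. Write $T=\log\mathcal R$, let $h$ be the hazard rate of $T$, and put
\[
\eta_n=\sup\{|h(t)-\alpha| : P(T>t)\leq 3k/n\}.
\]
We always assume that $\eta_n\to0$. For a fixed distribution this is the von Mises condition. The condition $\eta_n=O(k^{-1/2})$ is the corresponding form of the usual bias condition. For the $t$-distribution with $\nu$ degrees of freedom it holds when $k=O(n^{4/(4+\nu)})$. Where we say so, the law of $\mathcal R$ may depend on $n$, with $\gamma$ in a compact subset of $(0,\infty)$.

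Let $T_{(1)}\geq\dots\geq T_{(n)}$ be the ordered logarithmic radii, and let $S_j$ be the mean of the first $j$. The Hill estimator and an averaged version of it are
\begin{equation}\label{eq:def}
H_k=S_k-T_{(k+1)},\qquad
\tilde H_k=\frac{S_k-S_{2k}}{\log2}=\frac1{\log2}\sum_{j=k}^{2k-1}\frac{H_j}{j+1}.
\end{equation}
The second is a kernel estimator in the sense of \citet{CDM} and a variant of the average proposed by \citet{RS}.

The $T_{(i)}$ are images of exponential order statistics under the inverse cumulative hazard. R\'enyi's representation therefore gives, with probability tending to one,
\[
i\,(T_{(i)}-T_{(i+1)})=(\gamma+O(\eta_n))E_i,\qquad i\leq2k,
\]
with independent standard exponential $E_i$. We use the following standard consequences.
\begin{itemize}
\item[(a)] At $t=T_{(k+1)}$ we have $(n/k)P(T>t)=1+O_P(k^{-1/2})$.
\item[(b)] If $j\to\infty$ and $j=o(k)$, then $|T_{(k\pm j)}-T_{(k)}|=(\gamma j/k)(1+o_P(1))$.
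\item[(c)] Both estimators in \eqref{eq:def} equal $\gamma+O_P(k^{-1/2}+\eta_n)$. If $\eta_n=0$, then $\sqrt k(H_k/\gamma-1)$ and $\sqrt k(\tilde H_k/\gamma-1)$ have centered normal limits with variances $1$ and $(1-\log2)/\log^22$.
\end{itemize}

\section{Separating Hill estimator under a general norm}\label{sec:norm}

For a norm $N$ on $\mathbb R^d$, define $S_k(N)$, $H_k(N)$ and $\tilde H_k(N)$ by using $Z_i=\log N(X_i-\mu)$ in place of $T_i$. The Mahalanobis norm $N_0(x)=\langle x,\Sigma^{-1}x\rangle^{1/2}$ gives the estimators of Section \ref{sec:exact}. Multiplying $N$ by a constant changes neither $H_k$ nor $\tilde H_k$, so we measure its error as follows.

\begin{definition}
The error of a norm $N$ is
\[
\err(N)=\max_{x\neq0}\log\frac{N(x)}{N_0(x)}-\min_{x\neq0}\log\frac{N(x)}{N_0(x)}.
\]
An $\eps$-accurate norm is a random norm $\hat N$ with $\err(\hat N)\leq\eps$. It may depend on the sample and on auxiliary random variables.
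\end{definition}

If all differences $Z_i-T_i$ lie in an interval, then so do all differences $Z_{(i)}-T_{(i)}$. Hence
\begin{equation}\label{eq:basic}
|H_k(N)-H_k(N_0)|\leq\err(N),\qquad|\tilde H_k(N)-\tilde H_k(N_0)|\leq\err(N).
\end{equation}
This is the argument of Lemmas 1 and 2 of \citet{HDI} in scale free form.

Replacing $\mu$ by $\hat\mu$ changes each ordered distance by at most $N(\hat\mu-\mu)$. For a fixed distribution, bounded $\err(N)$ and a $\sqrt n$-consistent $\hat\mu$, both estimators then change by $o_P(k^{-1/2})$. We therefore take $\mu$ as known, except in Theorem \ref{thm:hull}.

\section{Separating Hill estimator under an estimated norm}\label{sec:est}

By an affine change of coordinates we assume in all constructions and proofs that $\mu=0$ and $\Lambda=I$. Thus $X_i=e^{T_i}U_i$ and $N_0=|\cdot|$. The unit ball is $\mathbb B$, its volume is $\kappa_d$, and $N_K$ is the norm with unit ball $K$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $\asymp$ when both ratios are bounded and $\asymp_P$ when both are bounded in probability.

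\subsection{Bounding the effect of the norm}

For $s\in\{0,1\}$ put $a_s=k^{-2/(d+1-2s)}$ and
\[
r_s(\eps)=\begin{cases}
\min\{\eps,\ \eps^{(3+2s-d)/4}k^{-1/2}\},& d<3+2s,\\
\min\{\eps,\ k^{-1/2}\log(2+\eps\sqrt k)\},& d=3+2s,\\
\min\{\eps,\ a_s\},& d>3+2s.
\end{cases}
\]
Note that $r_s(\eps)\asymp\eps$ for $\eps\leq a_s$, and that $r_1(\eps)\leq Cr_0(\eps)$ for $\eps\leq1$.

\begin{lemma}\label{lem:upper}
Let $\eps=\eps_n\to0$, and allow the law of $\mathcal R$ to depend on $n$. Take suprema over the norms with $\err(N)\leq\eps$, scaled so that $\E N(U)^\alpha=1$. Then
\begin{align*}
\sup_N|H_k(N)-H_k(N_0)|&=O_P(r_0(\eps)+\eps\eta_n),\\
\sup_N|S_j(N)-S_j(N_0)|&=O_P(r_1(\eps)+\eps\eta_n),\qquad j\in\{k,2k\}.
\end{align*}
In particular, the second bound holds for $\tilde H_k$.
\end{lemma}

\begin{proof}
Rescale the data so that $P(T>0)=k/n$, and let $J=[-\gamma\log\frac52,1]$. For large $n$, the half line starting $4\eps$ to the left of $J$ has probability at most $3k/n$, and the density of $T$ on it is at most $Ck/n$. Let $g$ be the restriction of $\log N$ to the sphere. The scaling gives $|g|\leq\eps$. For a function $v$ on the sphere put $f_v(X)=(T+v(U))_+^s$, where $x_+^0=1\{x>0\}$. We claim that for $\eps\geq a_s$
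\begin{equation}\label{eq:claim}
\sup_{N,\ t\in J}\Big|\frac1k\sum_{i=1}^n(f_{g-t}-f_{-t})(X_i)\Big|=O_P(r_s(\eps)+\eps\eta_n).
\end{equation}

Consider first the means. On the half line above, the function $\zeta(t)=(n/k)P(T>t)-e^{-\alpha t}$ satisfies $|\zeta'(t)|\leq C\eta_ne^{-\alpha t/2}$. Since $\E e^{\alpha g(U)}=1$, the mean of the normalized sum for $s=0$ is
\[
\E\zeta(t-g(U))-\zeta(t)=O(\eps\eta_ne^{-\alpha t/2}).
\]
Integrating from $t$ to infinity gives $O(\eps\eta_n)$ for $s=1$.

Next let $\nu(f)=k^{-1}\sum_i(f(X_i)-\E f(X))$ and $p=(d-1)/2$. By \citet{Bronshtein}, the compact convex subsets of a fixed ball have a $\delta$-net in the Hausdorff metric with at most $\exp(C\delta^{-p})$ elements. A norm is the support function of its dual ball, so the functions $g-t$ have uniform $\delta$-nets of this size. If $\|v-v'\|_\infty\leq3\delta$, then
\[
|f_v-f_{v'}|\leq C\delta^s,\qquad n\E(f_v-f_{v'})^2\leq Ck\delta^{1+s}.
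\]
By Bernstein's inequality, the expected maximum of $|\nu(f_v-f_{v'})|$ over $\exp(C\delta^{-p})$ such pairs is at most
\begin{equation}\label{eq:bern}
C(\delta^{1+s-p}/k)^{1/2}+C\delta^{s-p}/k.
\end{equation}
The first term dominates when $\delta\geq a_s$.

Approximate both $g-t$ and $-t$ successively in the nets with $\delta_j=2^{-j}\eps$, $j\geq0$, stopping at the last $\delta_j\geq a_s$. The difference of the two first approximations and all later increments are covered by \eqref{eq:bern}. If $v'$ is the last approximation of $v$, at scale $\delta<2a_s$, then $|f_v-f_{v'}|\leq F=f_{v'+\delta}-f_{v'-\delta}$. Hence
\[
|\nu(f_v-f_{v'})|\leq\nu(F)+2(n/k)\E F\leq\nu(F)+Ca_s,
\]
and $\nu(F)$ is again covered by \eqref{eq:bern}. The expected supremum of the centered sums is thus at most
\[
Ck^{-1/2}\sum_{j:\,\delta_j\geq a_s}\delta_j^{(3+2s-d)/4}+Ca_s\leq Cr_s(\eps).
\]
This proves \eqref{eq:claim}.

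We have $S_j(N)=\min_t\{t+j^{-1}\sum_i(Z_i-t)_+\}$, with the minimum attained at $Z_{(j)}$. For $j\in\{k,2k\}$ this point is within $\eps$ of $T_{(j)}$, so with probability tending to one it lies in $J$ for all $N$. The second assertion follows from \eqref{eq:claim} with $s=1$ when $\eps\geq a_1$, and from $|g|\leq\eps$ otherwise.

For the first assertion we may assume $\eps\geq a_0$, by \eqref{eq:basic}. Let $j=\lceil Mk(r_0(\eps)+\eps\eta_n)\rceil$, so that $j\to\infty$ and $j=o(k)$. By \eqref{eq:claim} with $s=0$, for large $M$ it is arbitrarily likely that $\#\{Z_i>t\}$ and $\#\{T_i>t\}$ differ by at most $j$ for all $N$ and all $t\in J$. Apart from an event of vanishing probability, this gives $T_{(k+1+j)}\leq Z_{(k+1)}\leq T_{(k+1-j)}$. Now use (b) and $H_k(N)=S_k(N)-Z_{(k+1)}$.
\end{proof}

\subsection{The convex hull as a separating contour}

We need Wieacker's formula \citep[see][]{Schutt}. The expected volume of the part of $\mathbb B$ missed by the convex hull of $m$ independent uniform points is asymptotic to $d\kappa_d\,w_d\,(\kappa_d/m)^{2/(d+1)}$, where
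\[
w_d=\frac{(d^2+d+2)(d^2+1)}{2(d+3)(d+1)!}\,\Gamma\Big(\frac{d^2+1}{d+1}\Big)\Big(\frac{d+1}{\kappa_{d-1}}\Big)^{2/(d+1)}.
\]
In particular $w_3=35/48$. Put
\[
\beta=w_d\,(\gamma d\kappa_d/2)^{2/(d+1)},\qquad K_k=\conv\{\pm X_i:T_i\leq T_{(k+1)}\}.
\]

\begin{lemma}\label{lem:hull}
Fix the law of $\mathcal R$, and let $K=e^{-T_{(k+1)}}K_k$.
\begin{itemize}
\item[(i)] We have $\err(N_K)=O_P((\log k/k)^{2/(d+1)})$ and
\[
H_k(N_K)-H_k(N_0)=\beta a_0(1+o_P(1)).
\]
\item[(ii)] Let $0<\eps\to0$, and let $N^\eps$ have the unit ball $\conv(K\cup e^{-\eps}\mathbb B)$. Then $\err(N^\eps)\leq\eps$. The variable $(H_k(N^\eps)-H_k(N_0))/\eps$ lies in $[0,1]$ and has mean at least $1-C(\eps/a_0)^{(d+1)/2}-o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (a), we may condition on $T_{(k+1)}=t_n$ for an arbitrary sequence with $nP(T>t_n)/k\to1$. Rescale so that $t_n=0$. Both unit balls lie in $\mathbb B$ and contain the $n-k$ inner observations, one of which is on the sphere. For either norm we therefore have $Z_{(k+1)}=0$ and
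\begin{equation}\label{eq:hull}
H_k(N)-H_k(N_0)=\frac1k\sum_{i:\,T_i>0}\log N(U_i).
\end{equation}
The $k$ directions in this sum are independent, uniform and independent of $K$.

Call the inner observations and their reflections the points. The $n-k-1$ observations strictly inside $\mathbb B$ are i.i.d. Together with their reflections they have intensity $\asymp k$ in a fixed shell along the sphere. In any shell of vanishing width the intensity is $(1+o(1))\lambda$, where $\lambda=2\alpha k/(d\kappa_d)$. The cap $C(u,s)=\{x\in\mathbb B:\langle x,u\rangle>1-s\}$ of height $s$ has volume $\asymp s^{(d+1)/2}$.

We always have $0\leq\log N^\eps(u)\leq\eps$ on the sphere. The upper value is attained when $C(u,1-e^{-\eps})$ contains no point. This fails with probability at most $Ck\eps^{(d+1)/2}+o(1)$, which proves (ii).

For (i) we use a localization argument familiar from random polytopes \citep[see][]{CSY}. Let $\mathcal E_s(u)$ be the event that every cap of height $s$ with $u$ in its closure contains a point. Each such cap contains a member of a fixed family of at most $C$ caps of height $s/8$. So, for $s$ below a small constant,
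\begin{equation}\label{eq:tail}
P(\mathcal E_s(u)^c)\leq C\exp\{-c(s/a_0)^{(d+1)/2}\}.
\end{equation}
A supporting hyperplane of $K$ at $u/N_K(u)$ cuts off an empty cap with $u$ in its closure. On $\mathcal E_s(u)$ this cap has height less than $s$, so its closure lies in $C(u,4s)$. It follows that $1/N_K(u)>1-s$. It also follows that $1/N_K(u)$ is the largest $t$ for which $tu$ is in the convex hull of the points in $C(u,4s)$. A family of $O(s^{-(d-1)/2})$ caps serves for all $u$ at once, and a union bound gives
\begin{equation}\label{eq:sup}
\sup_{|u|=1}\log N_K(u)=O_P((\log k/k)^{2/(d+1)}).
\end{equation}

Let $V(u)=(1-N_K(u)^{-d})/d$. Its integral over the sphere is the volume of $\mathbb B\setminus K$. By \eqref{eq:tail}, each moment of $V(u)/a_0$ is bounded. The same statements hold for the analogous variable $V^*(u)$ built from $\lfloor\lambda\kappa_d\rfloor$ uniform points and the origin. Adding the origin alters that hull only with exponentially small probability, so Wieacker's formula gives $\E V^*(u)/a_0\to\beta$.

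Fix $u'\neq\pm u$ and $M$, and take $s=Ma_0$. The four caps $C(\pm u,4s)$, $C(\pm u',4s)$ are eventually disjoint and contain a bounded expected number of points. Hence the configurations in $C(u,4s)$ and $C(u',4s)$ are within $o(1)$, in total variation, of two independent Poisson processes of intensity $\lambda$. The uniform sample has the same approximation in each cap. Letting $M\to\infty$ and using \eqref{eq:tail} and the moment bounds, we obtain
\[
\E V(u)/a_0\to\beta,\qquad\E V(u)V(u')/a_0^2\to\beta^2.
\]
By bounded convergence in $(u,u')$, the average of $V(U_i)/a_0$ over the $k$ outer observations tends to $\beta$ in mean square. By \eqref{eq:sup}, $\log N_K=(1+o_P(1))V$ uniformly on the sphere. Now (i) follows from \eqref{eq:hull}.
\end{proof}

\subsection{Imitating a different extreme value index}\label{sec:imitate}

We first describe a family of norms. A \emph{cell} of radius $\theta$ and height $b$ consists of two spherical caps of angular radius $\theta$ and their antipodal images, all four disjoint. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. For $u$ in the cell, at angle $\theta'$ from the center of its cap, put $W(u)=b\,\vartheta(\theta'/\theta)$. Put $\xi(u)=1$ on the first cap and its image, and $\xi(u)=-1$ on the other two. Given disjoint cells and signs $\sigma=(\sigma_j)$, define
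\begin{equation}\label{eq:bumps}
N_\sigma(x)=|x|\exp\{\sigma_j\xi(u)W(u)\},\qquad u=x/|x|\text{ in cell }j,
\end{equation}
with $W=0$ and $N_\sigma(x)=|x|$ outside the cells.

If $b/\theta^2$ is below a small constant for every cell, then $N_\sigma$ is a norm. Indeed, it is even and positively homogeneous, and its restriction $\phi$ to the sphere is close to one in $C^2$, so its tangential Hessian $\nabla^2\phi+\phi I$ is positive definite. The law of $\log N_\sigma(U)$ does not depend on $\sigma$. We denote convolution with this law by $A$:
\[
A\psi(z)=\tfrac12\E[\psi(z-W)+\psi(z+W)],\qquad W=W(U).
\]
For a fixed $\sigma$, the $Z_i$ are i.i.d. with density $Af$ when $T$ has density $f$.

Next we describe the distributions. Under $P_0$ let $T$ be exponential with rate $\alpha$. Move the origin of the $t$-axis so that its survival function is $\bar F_0(t)=4e^\alpha(k/n)e^{-\alpha t}$ on its support. Fix a smooth $q$ with $q=0$ on $(-\infty,0]$, $0\leq q'\leq1$, and $q'=1$ on $[1,\infty)$. For small $\tau\geq0$, let $P_\tau$ have the survival function $\bar F_\tau=\bar F_0e^{-\tau q}$ and the density $f_\tau$. Its hazard rate is $\alpha+\tau q'$. So its extreme value index is $1/(\alpha+\tau)$, and it has $\eta_n=0$.

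Fix a smooth $\chi$ supported in $[-1,1]$ whose integer translates sum to one. For integers $\ell,L\geq1$ put
\[
\varphi_\ell(t)=\chi(t-\ell+1)(\bar F_\tau-\bar F_0)(t),\qquad f_{\tau,L}=f_0-\sum_{\ell=1}^L\varphi_\ell'.
\]
The function $\varphi_\ell$ is supported in $[\ell-2,\ell]$, and
\begin{equation}\label{eq:phi}
\|\varphi_\ell^{(j)}\|_\infty\leq C_j\,\tau\ell\,(k/n)e^{-\alpha\ell},\qquad j\geq0.
\end{equation}
The functions $f_{\tau,L}$ and $f_\tau$ agree for $t\leq L-1$. For $t\geq0$, both differ from $f_0$ by at most $C\tau(1+t)f_0$. Thus $f_{\tau,L}$ is a probability density when $\tau L$ is small, and its squared Hellinger distance from $f_\tau$ is at most $C\tau^2\int_{L-1}^\infty(1+t)^2f_0$. Convolution does not increase total variation distance, so
\begin{equation}\label{eq:tv}
\big\|(Af_{\tau,L})^{\otimes n}-(Af_\tau)^{\otimes n}\big\|_{TV}\leq C\tau\sqrt k\,Le^{-\alpha L/2},
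\end{equation}
where $C$ does not depend on $L$.

\begin{lemma}\label{lem:imitate}
There is $c_*=c_*(d,\alpha)>0$ with the following property. Let $1\leq L\leq(1-1/d)\alpha^{-1}\log k$ and $0<\delta\leq c_*k^{-2/(d-1)}$. For large $n$ there is a system of cells such that every $N_\sigma$ is a norm with $\err(N_\sigma)\leq2\delta L^{2d}$. For each $0\leq\tau\leq c_*\delta$ there is a randomized, data dependent choice of $\sigma$ such that, under $P_0$, the law of $(\log N_\sigma(X_i))_{i\leq n}$ is within $o(1)$ of $(Af_{\tau,L})^{\otimes n}$ in total variation.
\end{lemma}

\begin{proof}
The idea is to let a separate region of the sphere move the observations with $T_i$ near $\ell$, for each $\ell\leq L$.

\emph{The cells.} In an open hemisphere fix disjoint caps $\Omega_1,\Omega_2,\dots$ of angular radii $c\ell^{-2}$. For $\ell\leq L$, pack $\Omega_\ell\cup-\Omega_\ell$ with $m_\ell$ cells of radius $\theta_\ell$ and height $\delta_\ell$, where
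\[
\theta_\ell=\ell^dk^{-1/(d-1)},\qquad\delta_\ell=\delta\ell^{2d},\qquad m_\ell\asymp k\ell^{-(d+2)(d-1)}.
\]
This is possible because $L=O(\log k)$. We call these cells layer $\ell$. Since $\delta_\ell/\theta_\ell^2\leq c_*$, each $N_\sigma$ is a norm, and its error is at most $2\delta_L$. Layer $\ell$ has probability $\asymp\ell^{-2(d-1)}$, so
\[
b_\ell=\E[W;\ U\text{ in layer }\ell]\asymp\delta\ell^2.
\]
Given its layer, the cell of $U_i$ is uniform, $\xi_i=\xi(U_i)$ is a fair sign, and the cell, $\xi_i$, $W_i=W(U_i)$ and $T_i$ are independent.

\emph{Isolated observations.} Call $i$ a candidate of layer $\ell$ if $U_i$ is in that layer and $T_i\in J_\ell=[\ell-3,\ell+1]$. Call it isolated if its cell contains no other candidate. The number $n_\ell$ of candidates is binomial with mean $\asymp k\ell^{-2(d-1)}e^{-\alpha\ell}$. This mean lies between $k^{1/(2d)}$ and $Cm_\ell$. Given $n_\ell$, the number of isolated candidates has mean $n_\ell(1-1/m_\ell)^{n_\ell-1}$, and it changes by at most two when one candidate changes cell. The Chernoff and bounded differences inequalities now give a constant $p_0=p_0(d,\alpha)>0$ such that, with probability tending to one, every layer $\ell\leq L$ has at least $2p_0n_\ell$ isolated candidates.

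\emph{The signs.} Let $\psi_\ell$ be any functions supported in $J_\ell$ with $|\psi_\ell|\leq p_0f_0$. Independently in each layer, draw a $\mathrm{Bin}(n_\ell,p_0)$ number, and select that many isolated candidates uniformly at random. With probability tending to one there are enough of them in every layer. For each selected $i$ of layer $\ell$, draw an independent sign $s_i$ with mean $\psi_\ell(T_i)/(p_0f_0(T_i))$, and give its cell the sign $\sigma_j=s_i\xi_i$. Give all other cells the sign $1$. Then
\[
Z_i=T_i+s_iW_i\quad\text{for all }i,
\]
where $s_i=\sigma_j\xi_i$ for an unselected observation in cell $j$.

If some layer has too few isolated candidates, take $\sigma\equiv1$. To compute the law of $(Z_i)$, modify this vector on that event as follows: select the same numbers uniformly among all candidates, draw their $s_i$ as above, and put $s_i=\xi_i$ for the rest. This changes the law by $o(1)$.

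Condition on all $T_i$, all $W_i$ and the layers of all observations. In each layer the selected set has a binomial size, and its law is invariant under permutations of the candidates. So the candidates are selected independently, each with probability $p_0$. Condition further on the cells and the selected sets. The signs $s_i$ of the unselected observations are then independent fair signs, independent also of those of the selected ones, because $\sigma$ does not involve the unselected $\xi_i$. Under the first conditioning, the $s_i$ are therefore independent, with mean $\psi_\ell(T_i)/f_0(T_i)$ in layer $\ell$. Hence the modified $Z_i$ are exactly i.i.d., with density
\begin{equation}\label{eq:dens}
Af_0+\sum_{\ell\leq L}B_\ell\psi_\ell,
\end{equation}
where
\[
B_\ell\psi(z)=\tfrac12\E[\psi(z-W)-\psi(z+W);\ U\text{ in layer }\ell].
\]

\emph{The choice of $\psi_\ell$.} We have $B_\ell\psi=-b_\ell(Q_\ell\psi)'$, where
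\[
Q_\ell\psi(z)=\frac1{2b_\ell}\E\Big[\int_{-W}^W\psi(z+x)\,\mathrm dx;\ U\text{ in layer }\ell\Big].
\]
The operator $Q_\ell$ is convolution with a probability measure on $[-\delta_\ell,\delta_\ell]$. It commutes with $A$ and with differentiation, and $\|(I-Q_\ell)\psi\|_1\leq\delta_\ell\|\psi'\|_1$. Take
\[
\psi_\ell=b_\ell^{-1}A\sum_{j=0}^{d-1}(I-Q_\ell)^j\varphi_\ell.
\]
Since $\delta_L\to0$, this function is supported in $J_\ell$. By \eqref{eq:phi}, $|\psi_\ell|\leq C(\tau/\delta)f_0\leq p_0f_0$ if $c_*$ is small. The sum telescopes to give
\[
B_\ell\psi_\ell=-A\varphi_\ell'+A(I-Q_\ell)^d\varphi_\ell'.
\]
The $L^1$ distance between \eqref{eq:dens} and $Af_{\tau,L}$ is therefore at most
\[
\sum_{\ell\leq L}\delta_\ell^d\|\varphi_\ell^{(d+1)}\|_1\leq C\delta^{d+1}\frac kn\sum_{\ell\geq1}\ell^{2d^2+1}e^{-\alpha\ell}=o(1/n).
\]
So the two $n$-fold products are within $o(1)$ of each other.
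\end{proof}

\subsection{Asymptotic properties and lower bounds}

We begin with the Hill estimator itself.

\begin{theorem}\label{thm:hill}
Fix the law of $\mathcal R$. Assume that $\eta_n=O(k^{-1/2})$ and $0<\eps_n\to0$, and put
\[
\omega_n=\sup\{|H_k(N)-H_k(N_0)|:\err(N)\leq\eps_n\}.
\]
\begin{itemize}
\item[(i)] If $\eps_n=o(k^{-2/(d+1)})$, then $\omega_n/\eps_n\to_P1$. Thus the first bound in \eqref{eq:basic} is asymptotically attained.
\item[(ii)] We have
\[
\omega_n\asymp_P\begin{cases}\min\{\eps_n,\ \eps_n^{1/4}k^{-1/2}\},&d=2,\\ \min\{\eps_n,\ k^{-2/(d+1)}\},&d\geq4.\end{cases}
\]
For $d=3$, the order of $\omega_n$ in probability lies between $\min\{\eps_n,k^{-1/2}\}$ and $\min\{\eps_n,k^{-1/2}\log(2+\eps_n\sqrt k)\}$.
\item[(iii)] Suppose that $\sqrt k(H_k(N_0)-\gamma)$ converges in distribution. Then $\sqrt k(H_k(\hat N)-\gamma)$ has the same limit for every sequence of $\eps_n$-accurate norms if and only if $d=2$ or $\sqrt k\,\eps_n\to0$.
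\end{itemize}
\end{theorem}

\begin{proof}
Write $\eps=\eps_n$. Part (i) follows from \eqref{eq:basic} and Lemma \ref{lem:hull}(ii). The upper bounds in (ii) follow from Lemma \ref{lem:upper}. Apply Lemma \ref{lem:hull}(ii) with $\eps'=\min\{\eps,ca_0\}$. By Markov's inequality,
\[
P(\omega_n\geq\eps'/2)\geq1-Cc^{(d+1)/2}-o(1).
\]
Since $c$ is arbitrary, this proves the lower bounds for $d\geq3$, and for $d=2$ when $\eps=O(a_0)$.

By passing to subsequences, it remains in (ii) to treat $d=2$ with $k\eps^{3/2}\to\infty$. Put $r=\eps^{1/4}k^{-1/2}=o(\eps)$. Use \eqref{eq:bumps} with $m\asymp\eps^{-1/2}$ cells of radius $\sqrt\eps$ and height $c\eps$. Multiply the norms by the constant $e^{g_0}$, the same for all $\sigma$, that gives the scaling of Lemma \ref{lem:upper}. At the level $t=T_{(k+1)}+c_1r$, where $0<c_1\leq1$,
\[
\#\{Z_i>t\}=M+\frac12\sum_{j=1}^m\sigma_jV_j.
\]
Here $M$ is the average of the count over all $\sigma$, and $V_j$ is the sum of $\xi_i$ over the observations in cell $j$ with $-W_i<T_i+g_0-t\leq W_i$.

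Given $T_{(k+1)}$, the observations above and below it form two independent i.i.d. samples. By (a), the intensity of the $T_i$ at $T_{(k+1)}+x$ is $\alpha ke^{-\alpha x}(1+O_P(k^{-1/2}))$, uniformly for $|x|\leq3\eps$. Only this range contributes to $M-k$. So $M-k$ has conditional mean $k(e^{-\alpha c_1r}-1)+O_P(\eps\sqrt k+1)$ and conditional variance $O_P(k\eps)$. Hence
\[
M\geq k-\alpha c_1kr-o_P(kr).
\]
The number of terms in $V_j$ has conditional mean $\asymp k\eps^{3/2}\to\infty$, and its variance is at most its mean. It is therefore at least $ck\eps^{3/2}$ for all but $o_P(m)$ cells. The $\xi_i$ are independent fair signs, so with probability tending to one
\[
\sum_j|V_j|\geq cm(k\eps^{3/2})^{1/2}\geq c_2kr,
\]
where $c_2$ does not depend on $c_1$. Let $\sigma_j$ be the sign of $V_j$ and take $c_1<c_2/(2\alpha)$. With probability tending to one the count exceeds $k$, so $Z_{(k+1)}>T_{(k+1)}+c_1r$. By Lemma \ref{lem:upper}, $S_k$ changes by only $O_P(\eps^{3/4}k^{-1/2})=o_P(r)$. Thus $\omega_n\geq c_1r-o_P(r)$, which completes (ii).

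Sufficiency in (iii) follows from (ii) and \eqref{eq:basic}. For necessity, let $d\geq3$ and let $\sqrt k\,\eps$ be bounded away from zero along a subsequence. Apply Lemma \ref{lem:hull}(ii) with $\eps'=ck^{-1/2}\leq ca_0$ and $c$ small. The norm $N^{\eps'}$ is $\eps$-accurate, and it increases $\sqrt k(H_k-\gamma)$ by a variable in $[0,c]$ whose mean is eventually at least $c/2$. By tightness, the increase of $\E\arctan\sqrt k(H_k-\gamma)$ is bounded away from zero. So the limit law is not preserved.
\end{proof}

The theorem of \citet{HDI} asks for $\sqrt n$-consistency, which makes the error negligible for every intermediate sequence $k$. For general norms and $d\geq3$, no slower rate has this property. If $\eps_n\to0$ and $\sqrt n\,\eps_n\to\infty$, then a Pareto distributed $\mathcal R$ and $k=\lceil\eps_n^{-2}\rceil$ give a counterexample by (iii).

The norms used so far involve the true parameters. The next example is computed from the data alone.

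\begin{theorem}\label{thm:hull}
Fix a law of $\mathcal R$ satisfying the von Mises condition, and let $\hat\mu$ and $\hat\Sigma$ be $\sqrt n$-consistent. Discard the $k$ observations with the largest estimated Mahalanobis distances, and let $\hat K$ be the convex hull of the points $\pm(X_i-\hat\mu)$ for the remaining ones. Let $\hat H$ be the Hill estimator computed from $N_{\hat K}(X_i-\hat\mu)$, $i\leq n$, with the same $k$. Then $\err(N_{\hat K})\to_P0$ and
\[
\hat H=H_k(N_0)+\beta k^{-2/(d+1)}(1+o_P(1))+o_P(k^{-1/2}).
\]
In particular, $\sqrt k(\hat H-H_k(N_0))$ tends in probability to $0$ for $d=2$, to $\frac{35}{48}\sqrt{2\pi\gamma}$ for $d=3$, and to infinity for $d\geq4$.
\end{theorem}

\begin{proof}
Choose integers $j\to\infty$ with $j=o(\sqrt k)$ and $n^{-1/2}=o(j/k)$. The estimated Mahalanobis distances are $|X_i|(1+O_P(n^{-1/2}))+O_P(n^{-1/2})$, uniformly in $i$. By (b), with probability tending to one, the discarded set contains the $k-j$ observations of largest radius and is contained in the $k+j$ of largest radius. If $K'$ is the hull of the retained points $\pm X_i$, then on this event
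\begin{equation}\label{eq:sandwich}
K_{k+j}\subset K'\subset K_{k-j}.
\end{equation}
By \eqref{eq:sup} and (b), $\err(N_{K'})\to_P0$, and $K'\supset\mathbb B$ with probability tending to one. The Hausdorff distance between $\hat K$ and $K'$ is at most $|\hat\mu|$. So $N_{\hat K}/N_{K'}=1+O_P(n^{-1/2})$ uniformly, which proves the first claim.

The body $\hat K$ lies in the estimated separating ellipsoid, centered at the origin. So the discarded observations have distance at least one, and the largest distance of a retained observation is one. Retained observations contribute to neither of the following sums, and therefore
\[
k\hat H=\sum_{i=1}^n\log_+N_{\hat K}(X_i-\hat\mu)=\sum_{i=1}^n\log_+N_{K'}(X_i)+O_P(k/\sqrt n).
\]
By \eqref{eq:sandwich}, the last sum lies between the values of $mH_m(N_{K_m})$ at $m=k-j$ and $m=k+j$. By Lemma \ref{lem:hull}(i), these equal $mH_m(N_0)+\beta ka_0(1+o_P(1))$. Finally, $mH_m(N_0)=\sum_i(T_i-T_{(m+1)})_+$ differs from $kH_k(N_0)$ by $O_P(j)=o_P(\sqrt k)$, by (b).
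\end{proof}

For the trivariate $t$-distribution with three degrees of freedom, the shift is about $3.17$ asymptotic standard deviations. Even when $k$ is so small that the usual bias vanishes, the nominal $95\%$ interval based on $\hat H$ has asymptotic coverage of about $11\%$.

\bigskip

We now ask whether another estimator can do better. Fix $\gamma$. Call a sequence of laws of $\mathcal R$ \emph{locally Pareto} if their indices satisfy $\gamma_n=\gamma+O(k^{-1/2})$ and $\eta_n=0$. The latter means that the $n$th law is exactly Pareto above its $1-3k/n$ quantile.

\begin{definition}
A sequence of measurable functions $G_n:\mathbb R^n\to\mathbb R$ is $\eps_n$-stable if there is a probability law $\mathcal L$ on $\mathbb R$ such that
\[
\sqrt k\,\big(G_n(\hat N(X_1-\mu),\dots,\hat N(X_n-\mu))-\gamma_n\big)\to_D\mathcal L
\]
for every locally Pareto sequence and every sequence of $\eps_n$-accurate norms.
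\end{definition}

The function $G_n$ may use all $n$ distances, and $\mathcal L$ need not be normal or centered.

\begin{theorem}\label{thm:all}
Let $\eps_n\to0$. An $\eps_n$-stable sequence exists if and only if $d\leq4$ or $\sqrt k\,\eps_n\to0$. In these cases $\tilde H_k$ is $\eps_n$-stable.
\end{theorem}

\begin{proof}
In the stated cases $\sqrt k\,r_1(\eps_n)\to0$, so $\tilde H_k$ is stable by Lemma \ref{lem:upper} and (c).

Now let $d\geq5$, suppose that $G_n$ is stable, and work along a subsequence on which $\sqrt k\,\eps_n$ is bounded away from zero. Fix $L$. Since $k^{-1/2}\leq k^{-2/(d-1)}$, Lemma \ref{lem:imitate} applies with $\delta=c_Lk^{-1/2}$, and its norms are $\eps_n$-accurate if $c_L>0$ is small. Regard $Y=\sqrt k(G_n-\gamma)$ as a function of the logarithmic distances. Fix $y\in\mathbb R$, let $\Phi$ be the characteristic function of $\mathcal L$, and put
\[
m_n(z)=\int e^{\mathrm iyY}\prod_{i=1}^nAf_{z/\sqrt k,L}(t_i)\,\mathrm dt_1\cdots\mathrm dt_n.
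\]
Stability under $P_0$ and Lemma \ref{lem:imitate} give $m_n(z)\to\Phi(y)$ for $0\leq z\leq c_*c_L$.

We extend this to $z=1$ by analytic continuation, a device familiar from proofs of H\'ajek's convolution theorem. The formula for $f_{\tau,L}$ makes sense for complex $\tau$, and $m_n$ is entire. For $z$ in a bounded set, write $Af_{z/\sqrt k,L}=(1+u)Af_0$. Then $|u|\leq Ck^{-1/2}$ and $\int u\,Af_0=0$. Moreover $u$ vanishes outside $[-1,L+1]$, an interval of $Af_0$-probability $O(k/n)$. By the Cauchy--Schwarz inequality,
\[
|m_n(z)|^2\leq\Big(1+\int|u|^2Af_0\Big)^n\leq(1+C/n)^n.
\]
So the $m_n$ are locally uniformly bounded, and Vitali's theorem gives $m_n(1)\to\Phi(y)$.

The laws $P_\tau$ with $\tau=k^{-1/2}$ are locally Pareto, and $\sqrt k(\gamma_n-\gamma)\to-\gamma^2$. Under them, a fixed $\sigma$ gives logarithmic distances with law $(Af_\tau)^{\otimes n}$. By stability, $\E e^{\mathrm iyY}\to e^{-\mathrm iy\gamma^2}\Phi(y)$ under this law. Comparing with $m_n(1)$ through \eqref{eq:tv}, we get
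\[
|\Phi(y)|\,|1-e^{-\mathrm iy\gamma^2}|\leq CLe^{-\alpha L/2},
\]
with $C$ independent of $L$. Letting $L\to\infty$ gives a contradiction for small $y\neq0$.
\end{proof}

From dimension six on, the rate of convergence is lost as well. Fix $\rho<0$ and $0<\gamma_1<\gamma_2$. Let $\mathcal H$ be the class of laws of $\mathcal R\geq1$ with index $\gamma\in[\gamma_1,\gamma_2]$ such that
\[
|h(t)-1/\gamma|\leq P(T>t)^{|\rho|},\qquad t\geq0.
\]
This is a von Mises version of the class of \citet{HW}. By (c), the rate $n^{-|\rho|/(1+2|\rho|)}$ is attained over $\mathcal H$ when the norm is known. By Lemma \ref{lem:upper}, $\tilde H_k$ keeps this rate under all consistent norms when $d\leq4$, and loses at most a logarithmic factor when $d=5$.

\begin{theorem}\label{thm:minimax}
Let $d\geq6$ and $v_n=n^{-2|\rho|/(2+(d-1)|\rho|)}$. Assume that $\eps_n\to0$ and $\eps_n\geq v_n(\log n)^{2d}$.
\begin{itemize}
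\item[(i)] With $k=\lceil v_n^{-(d-1)/2}\rceil$ we have $\tilde H_k(\hat N)-\gamma=O_P(v_n)$, uniformly over $\mathcal H$ and over all $\eps_n$-accurate norms.
\item[(ii)] There is $c>0$ such that, for all measurable functions $G_n$,
\[
\liminf_{n\to\infty}\ \sup\ P\Big(\big|G_n(\hat N(X_1-\mu),\dots,\hat N(X_n-\mu))-\gamma\big|\geq cv_n\Big)\geq\frac12,
\]
where the supremum is over $\mathcal H$ and over all $\eps_n$-accurate norms.
\end{itemize}
\end{theorem}

\begin{proof}
The choice of $k$ gives $k^{-2/(d-1)}\asymp(k/n)^{|\rho|}\asymp v_n$. Along any sequence of laws in $\mathcal H$, each of $\eta_n$, $k^{-1/2}$ and $r_1(\eps_n)$ is $O(v_n)$. So (i) follows from (c) and Lemma \ref{lem:upper}.

For (ii), apply Lemma \ref{lem:imitate} with the same $k$ and
\[
\alpha=1/\gamma_2,\qquad L=\lfloor(1-1/d)\gamma_2\log k\rfloor,\qquad\delta=c'v_n,\qquad\tau=c_*\delta.
\]
For small $c'$ the lemma applies, its norms are $\eps_n$-accurate, and $\tau\leq(k/n)^{|\rho|}$. The hazard rate of $P_\tau$ differs from $\alpha+\tau$ by at most $\tau$, and only where the survival function exceeds $k/n$. So on the original $t$-axis both $P_0$ and $P_\tau$ belong to $\mathcal H$ for large $n$.

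Compare $P_0$ under the imitating norm with $P_\tau$ under a fixed $N_\sigma$. By Lemma \ref{lem:imitate} and \eqref{eq:tv}, the total variation distance between the two laws of the distances is at most
\[
o(1)+Ck^{1/(2d)-2/(d-1)}\log k\to0.
\]
The two indices differ by more than $2cv_n$ for some $c>0$, so no value of $G_n$ is within $cv_n$ of both. The two error probabilities therefore sum to at least $1-o(1)$.
\end{proof}

\end{document}
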